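\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\Res}{Res}

\title[Anticommutators of block circulant and checkerboard ensembles]{Closed Forms and Blip Fluctuations for Anticommutators of Block Circulant and Checkerboard Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
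We study the anticommutator $\{A,B\}=AB+BA$ of independent $N\times N$ structured random matrices whose free entries are i.i.d.\ with all moments finite, and solve two problems left open by Bruda et al.

First, for every fixed $k$ we find in closed form the moment generating function of the limiting spectral distribution for two $k$-block circulant matrices. This gives the density, its tails, and the genus expansion of the moments to all orders. The known formulae for two palindromic Toeplitz matrices and for two GOE matrices are the cases $k=1$ and $k\to\infty$.

Second, for a $k$-checkerboard and a $j$-checkerboard matrix, with any fixed $k,j\geq2$ dividing $N$, we find the joint limit law of all the blip eigenvalues, including the intermediary ones. We also prove a phase transition: a further $\gcd(k,j)$ eigenvalues of order $N$ detach from the lower edge of the bulk exactly when an explicit function of $k$ and $j$ exceeds $2+\sqrt5$. The same method corrects the previously stated blip moments for a checkerboard matrix and a GOE matrix.
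\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
Imposing a pattern on the entries of a symmetric random matrix can change its spectrum in two ways. The bulk may cease to be semicircular, as Kolo\u{g}lu, Kopp and Miller \cite{KKM} showed for block circulant matrices. Alternatively, a few eigenvalues may leave the bulk and form a \emph{blip} on a larger scale. This goes back to F\"uredi and Koml\'os \cite{FK}, and was studied for checkerboard matrices in \cite{split,CLMY}.

Bruda, Fang, Marquez, Miller, Prapashtica, Sharan, Son, Waheed and Wang \cite{anti} asked what becomes of both phenomena under the anticommutator $\{A,B\}=AB+BA$. For two matrices from the Gaussian orthogonal ensemble (GOE), and for two from the palindromic Toeplitz ensemble (PTE), they showed that the limiting $2m$\textsuperscript{th} moments are respectively
\begin{equation}\label{eq:old}
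\frac1m\sum_{i=1}^m2^i\binom{2m}{i-1}\binom mi
\qquad\text{and}\qquad 4^m((2m-1)!!)^2 .
\end{equation}
The first law is the free anticommutator of two semicircular elements, found by Nica and Speicher \cite{NS}. Two matrices from the $k$-block circulant ensemble ($k$-BCE) are not asymptotically free. For them \cite{anti} expresses the moments as a sum over pairings and evaluates it by computer up to the eighth moment, but obtains neither a recurrence nor a density.

For a $k$-checkerboard and a $j$-checkerboard matrix with $\gcd(k,j)=1$, the same paper computes the moments of the largest blip, of order $N^2$. It also observes intermediary blips of order $N^{3/2}$. Their locations rest there on numerical input, and their distribution is left open, since the method of polynomial weights does not separate the contributions of the different regimes.

We solve both problems. Several general results are close to ours. Parraud \cite{Par} proves asymptotic expansions for polynomials in matrices from the Gaussian unitary ensemble (GUE), whereas the first problem needs an exact formula in each fixed dimension. Outliers of polynomials in spiked random matrices are located in \cite{BBC}, and their fluctuations are studied in \cite{Cap}. Those papers treat spikes of the same order as the noise, while checkerboard spikes are larger by a factor $\sqrt N$ and produce several scales at once. Closest in spirit to our blip analysis is \cite{CFHLS}, which uses perturbation theory for polynomials in a Haar unitary and finite rank matrices.

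\subsection{Preliminaries}
The two matrices in an anticommutator are always independent. The free entries of a block circulant or checkerboard matrix are i.i.d.\ from a fixed real distribution with mean $0$, variance $1$ and all moments finite. A GOE matrix has variance $1$ off the diagonal and $2$ on it. A GUE matrix $G$ has $\E|G_{pq}|^2=1$ for all $p,q$. Eigenvalues are listed in decreasing order, $\|\cdot\|$ is the operator norm, and $[z^n]$ extracts a Taylor coefficient.

\begin{definition}
Let $N=nk$. A matrix from the \textbf{$k$-BCE} is an $n\times n$ array of real $k\times k$ blocks whose $(p,q)$ block is $A_{q-p}$. Subscripts lie in $\Z/n\Z$, and the only constraint is $A_{-r}=A_r^T$.
\end{definition}

\begin{definition}
A \textbf{$k$-checkerboard matrix} is a real symmetric matrix whose $(p,q)$ entry is $1$ if $p\equiv q\pmod k$ and is free otherwise. We put $\sigma_k=\sqrt{1-1/k}$.
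\end{definition}

We study blips in two settings. In both, $k\ge2$ is fixed, $A_N$ is a $k$-checkerboard matrix, and $N\to\infty$ through multiples of $L$.
\begin{itemize}
\item[(C)] $B_N$ is a $j$-checkerboard matrix with $j\ge2$ fixed, $d=\gcd(k,j)$ and $L=\operatorname{lcm}(k,j)$.
\item[(G)] $B_N$ is a GOE matrix and $L=k$. In formulae we put $j=\infty$, $d=0$ and $\sigma_j=1$.
\end{itemize}
In setting (C) we need the constants
\begin{equation}
c\ =\ \frac{j-1}{2k}+\frac{k-1}{2j},\qquad
\kappa\ =\ \frac{c}{\sigma_k\sigma_j}\ =\ \frac{j(j-1)+k(k-1)}{2\sqrt{jk(j-1)(k-1)}}.
\end{equation}

\begin{definition}\label{def:gamma}
Let $\chi_{rs}$ be the indicator of $r\equiv s\pmod d$. Let $\Gamma,\Gamma'$ be independent symmetric $k\times k$ matrices whose entries on and above the diagonal are independent centered Gaussians with
\begin{equation}
\Var\Gamma_{rs}\ =\ (1+\delta_{rs})\Big(1-\frac dj\chi_{rs}\Big),\qquad
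\Var\Gamma'_{rs}\ =\ (1+\delta_{rs})\Big(1-\frac2j+\frac d{j^2}\chi_{rs}\Big).
\end{equation}
In setting (C), let $(\widehat\Gamma,\widehat\Gamma')$ be an independent pair of $j\times j$ matrices defined by exchanging $k$ and $j$. For a matrix $M$ of size $k$ or $j$, let $M^\parallel$ be its compression to the $d$-periodic vectors, written in the basis of normalized indicators of the classes modulo $d$. Let $M^\perp$ be its compression to the orthogonal complement. In setting (G), $\Gamma$ and $\Gamma'$ are GOE matrices and $M^\perp=M$.
\end{definition}

\subsection{Results}
Our first theorem contains both formulae in \eqref{eq:old}.

\begin{theorem}\label{thm:bce}
Fix $k\ge1$ and let $A_N,B_N$ be independent $k$-BCE matrices. The empirical spectral measure of $\{A_N,B_N\}/N$ converges weakly in probability, and in expected moments, to the symmetric probability measure $\mu_k$ with
\begin{equation}\label{eq:main}
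\int e^{ksx}\,d\mu_k(x)\ =\ \frac1{ks}\,[z^{k-1}]
\left(\frac{(z+s)(1-z^2)}{1-(z+s)^2}\right)^{k}
\frac{1-(2z+s)^2}{\sqrt{1-4z^2}\,\sqrt{1-4(z+s)^2}}
\end{equation}
for $|\operatorname{Re}s|<1/2$. The square roots are principal and the singularity at $s=0$ is removable. Both sides equal $\frac1k\E\Tr e^{s\{G,G'\}}$, where $G,G'$ are independent $k\times k$ GUE matrices.
\end{theorem}

Write $\Phi_k(s)$ for the function \eqref{eq:main}. For example,
\begin{equation}
\Phi_1(s)\ =\ \frac1{\sqrt{1-4s^2}},\qquad
\Phi_2(s)\ =\ \frac{1-2s^2}{(1-s^2)(1-4s^2)^{3/2}} .
\end{equation}
Thus $\mu_1$ is the limiting law of $\{\textup{PTE},\textup{PTE}\}$. By Wick's formula, or \cite[Theorem 1.15]{anti}, the $2m$\textsuperscript{th} moment of $\mu_k$ is $\sum_{g=0}^m\varepsilon_g(m)k^{-2g}$. Here $\varepsilon_g(m)$ counts the genus $g$ pairings of like letters in the words of $(ab+ba)^{2m}$. Put
\begin{equation}
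\psi(z)\ =\ \frac{1+z^2}{z(1-z^2)} .
\end{equation}

\begin{corollary}\label{cor:genus}
For all $m,g\ge0$,
\begin{equation}\label{eq:genus}
\varepsilon_g(m)\ =\ (2m)!\,\Res_{z=0}\ [s^{2m+1}u^{2g}]\
\frac{(1-4z^2)\exp\Big(\sum_{l\ge0}\frac{s^{2l+1}u^{2l}}{4^l(2l+1)!}\psi^{(2l)}(z)\Big)}
{\sqrt{1-(2z+us)^2}\,\sqrt{1-(2z-us)^2}} .
\end{equation}
In particular, for $m\ge1$ the number $\varepsilon_0(m)$ is the first expression in \eqref{eq:old}, and
\begin{equation}\label{eq:genus1}
\varepsilon_1(m)\ =\ \Res_{z=0}\left(\frac{m(2m-1)}{12}\,\psi^{2m-2}\psi''
+2m\,\psi^{2m-1}\frac{1+4z^2}{(1-4z^2)^2}\right).
\end{equation}
\end{corollary}

For $m=2,3,4$, formula \eqref{eq:genus1} gives $86$, $1890$ and $33236$, which match the computer enumeration in \cite[Appendix E]{anti}.

For $\nu,a>0$, the variance-gamma density
\[
v_{\nu,a}(x)\ =\ \frac{1}{a\sqrt\pi\,\Gamma(\nu)}\Big(\frac{|x|}{2a}\Big)^{\nu-1/2}K_{\nu-1/2}\Big(\frac{|x|}a\Big)
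\]
has moment generating function $(1-a^2s^2)^{-\nu}$. Here $K$ is the modified Bessel function and $\Gamma(\cdot)$ is the gamma function.

\begin{corollary}\label{cor:density}
For each $k\ge1$ there is a partial fraction expansion, with rational coefficients,
\begin{equation}\label{eq:pf}
\sqrt{1-4s^2}\,\Phi_k(s)\ =\ \sum_{i=0}^{k-1}\frac{a_i}{(1-4s^2)^i}+\sum_{l=1}^{2k-1}\frac{b_l}{(1-s^2)^l}.
\end{equation}
The measure $\mu_k$ has density $f_k=\sum_ia_i\,v_{i+1/2,\,2/k}+\sum_lb_l\,v_{1/2,\,2/k}*v_{l,\,1/k}$. As $|x|\to\infty$,
\begin{equation}\label{eq:tail}
f_k(x)\ \sim\ \frac1k\binom{2k-2}{k-1}\Big(\frac23\Big)^{k-1}\frac{(k/4)^{k-1/2}}{\Gamma(k-1/2)}\,|x|^{k-3/2}e^{-k|x|/2}.
\end{equation}
\end{corollary}

Our second theorem describes all the blips at once.

\begin{theorem}\label{thm:blips}
In setting \textup{(C)}, divide the ordered eigenvalues of $\{A_N,B_N\}$ into consecutive groups of the following sizes, arranged in the order of their centers. Empty groups are omitted.
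\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\hline
regime & center & size & limiting matrix\\ \hline
largest blip & $2N^2/(kj)$ & $d$ & $cI+\frac2k\Gamma^\parallel+\frac2j\widehat\Gamma^\parallel$\\
intermediary blips & $\pm\sigma_jN^{3/2}/k$ & $k-d$ each & $\frac1k\big(\Gamma\pm\frac1{2\sigma_j}\Gamma'\big)^\perp$\\
intermediary blips & $\pm\sigma_kN^{3/2}/j$ & $j-d$ each & $\frac1j\big(\widehat\Gamma\pm\frac1{2\sigma_k}\widehat\Gamma'\big)^\perp$\\
bulk & $0$ & all others & \\ \hline
\end{tabular}
\end{center}
In each blip, the numbers $(\lambda-\textup{center})/N$ converge to the ordered eigenvalues of the limiting matrix. The convergence is joint over all blips, in distribution and with all mixed moments. In setting \textup{(G)} the same holds with the first and third rows deleted.
\end{theorem}

The next corollary gives the moments in the normalization of \cite{anti}. We select the eigenvalues of a blip by their positions in the ordered spectrum, so no weight function is needed.

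\begin{corollary}\label{cor:coprime}
In setting \textup{(C)} with $d=1$, let $(w,n)$ be $(\sigma_j/k,\,k-1)$ or $(\sigma_k/j,\,j-1)$. In setting \textup{(G)}, let $(w,n)=(1/k,\,k)$. The limiting matrices of the blips at $\pm wN^{3/2}$ are jointly distributed as $w(G_1\pm\frac12G_2)$, where $G_1,G_2$ are independent $n\times n$ GOE matrices. Summing over the $2n$ eigenvalues in these two blips, we have for each $m\geq0$
\begin{equation}\label{eq:blipmoments}
\lim_{N\to\infty}\E\left[\frac1{2n}\sum_\lambda\Big(\frac{\lambda^2-w^2N^3}{N^{5/2}}\Big)^m\right]
\ =\ \frac{(\sqrt5\,w^2)^m}{n}\,\E\Tr G_1^m .
\end{equation}
In setting \textup{(C)} with $d=1$, the limit of the largest blip is Gaussian with mean $c$ and variance $8\sigma_j^2/k^2+8\sigma_k^2/j^2$, and the limits in the first three rows of the table are independent.
\end{corollary}

\begin{remark}
The Gaussian law agrees with \cite[Theorem 1.19]{anti} if the factors $m_{1a}!!$ and $m_{1b}!!$ there are read as the pairing counts $(m_{1a}-1)!!$ and $(m_{1b}-1)!!$.

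In setting (G), our result contradicts \cite[Theorem 1.18]{anti}. That theorem gives the second moment as $4(k+1)/k^4$ or $4(k-1)/k^4$, according as its matrix is read as a GOE or a hollow GOE. Formula \eqref{eq:blipmoments} gives $5(k+1)/k^4$. The weight used in \cite{anti} does not explain the difference. It is nonnegative and tends to $1$ in probability on the blip, so by Fatou's lemma the weighted expected second moment has limit inferior at least $5(k+1)/k^4$. The extra term $G_2$ records the fluctuation of $B_N^2$ on the periodic vectors.
\end{remark}

Finally, the bulk group may itself split. Let $t_0=\sqrt{(11+5\sqrt5)/2}$.

\begin{theorem}\label{thm:edge}
Consider the eigenvalues of $\{A_N,B_N\}/N$ in the bulk group. All limits below are in probability.
\begin{enumerate}
\item In setting \textup{(G)}, and in setting \textup{(C)} with $\kappa^2\le2+\sqrt5$, the largest and smallest converge to $\pm\sigma_k\sigma_jt_0$.
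\item In setting \textup{(C)} with $\kappa^2>2+\sqrt5$, the $d$ smallest converge to
\begin{equation}
-c\,\frac{\kappa^2+1}{\kappa^2-1}\ <\ -\sigma_k\sigma_jt_0,
\end{equation}
and the largest and smallest of the others converge to $\pm\sigma_k\sigma_jt_0$.
\end{enumerate}
\end{theorem}

The pair $(k,j)=(3,5)$ simulated in \cite{anti} is below the threshold. The pair $(2,7)$ is above it: one normalized eigenvalue tends to $-781/350\approx-2.231$, while the lower edge is about $-2.180$. This is a transition of the type found by Baik, Ben Arous and P\'ech\'e \cite{BBP}, with the spike induced by the largest blip.

\section{Limiting Spectral Distribution of the Anticommutator of BCE and BCE}

We first pass to $k\times k$ GUE matrices, a connection known for a single block circulant matrix from \cite{KKM}. We then apply a difference operator to the matrix Laplace transform. This device is familiar from the theory of Bessel generating functions (see \cite{GS,Ahn}). For a single GUE matrix it gives the contour integral of Br\'ezin and Hikami \cite{BH}, which is equivalent to the Harer--Zagier formula \cite{HZ}. It succeeds here because the Laplace transform of the anticommutator factors over pairs of variables.

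\subsection{Reduction to the GUE}
Let $M=\{G,G'\}$ for independent $k\times k$ GUE matrices, and define $\mu_k$ as the expected empirical spectral measure of $M/k$. The law of $M$ is invariant under unitary conjugation and under $M\mapsto-M$.

\begin{lemma}\label{lem:fourier}
For each $m$, the mean of $N^{-m-1}\Tr\{A_N,B_N\}^m$ tends to $\int x^md\mu_k$, and its variance tends to $0$.
\end{lemma}

\begin{proof}
For $\omega^n=1$, let $A(\omega)=n^{-1/2}\sum_r\omega^rA_r$, and define $B(\omega)$ likewise. These matrices are Hermitian. The discrete Fourier transform block diagonalizes $A_N$ and $B_N$ simultaneously, so
\[
\frac{\Tr\{A_N,B_N\}^m}{N^{m+1}}\ =\ \frac1n\sum_{\omega^n=1}\frac{\Tr\{A(\omega),B(\omega)\}^m}{k^{m+1}} .
\]
From $A_{-r}=A_r^T$ we get
\[
\E\big[A(\omega)_{pq}A(\omega')_{p'q'}\big]\ =\ \delta_{pp'}\delta_{qq'}\mathbf 1_{\omega\omega'=1}+\delta_{pq'}\delta_{qp'}\mathbf 1_{\omega=\omega'}+O(1/n),
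\]
where the error comes from the blocks with $2r=0$. Joint cumulants of order $l\ge3$ are $O(n^{1-l/2})$, uniformly in the roots of unity. Hence each joint moment is uniformly bounded.

Discard the $O(n)$ pairs $(\omega,\omega')$ with $\omega^2=1$, $\omega'^2=1$ or $\omega'=\omega^{\pm1}$. Over the remaining pairs, the joint moments of $A(\omega),B(\omega),A(\omega'),B(\omega')$ converge uniformly to those of four independent GUE matrices. Both claims follow.
\end{proof}

\subsection{The Moment Generating Function}
For $T=\operatorname{diag}(t_1,\dots,t_k)$ real, put $\varphi(t)=\E e^{\Tr TM}$.

\begin{lemma}\label{lem:laplace}
If all $|t_i|<1/2$, then
\[
\varphi(t)\ =\ \prod_i(1-4t_i^2)^{-1/2}\prod_{i<l}\big(1-(t_i+t_l)^2\big)^{-1}.
\]
Moreover, $\E e^{\epsilon\|M\|}<\infty$ for some $\epsilon>0$.
\end{lemma}

\begin{proof}
Since $\Tr TM=\Tr(\{T,G\}G')$, averaging over $G'$ gives
\[
\varphi(t)\ =\ \E\exp\Big(\tfrac12\Tr\{T,G\}^2\Big)\ =\ \E\exp\Big(\sum_i2t_i^2G_{ii}^2+\sum_{i<l}(t_i+t_l)^2|G_{il}|^2\Big).
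\]
The $G_{ii}$ are standard Gaussians, the $|G_{il}|^2$ are standard exponentials, and all are independent. This gives the product. By unitary invariance, $\E e^{\Tr TM}$ is finite for every Hermitian $T$ with $\|T\|<1/2$. So every entry of $M$ has an exponential moment, and the last claim follows.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $t^{(i)}$ be $t$ with $t_i$ replaced by $t_i+s$. For small real $s$ and small distinct real $t_i$,
\begin{equation}\label{eq:shift}
\E\big[e^{\Tr TM}\Tr e^{sM}\big]\ =\ \sum_{i=1}^k\varphi(t^{(i)})\prod_{l\ne i}\frac{t_i+s-t_l}{t_i-t_l}.
\end{equation}
\end{lemma}

\begin{proof}
Let $I_\lambda(t)$ be the Haar average of $\exp\Tr(TU\operatorname{diag}(\lambda)U^*)$ over the unitary group, and let $\Delta$ be the Vandermonde determinant. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ} states that
\[
\Delta(t)\Delta(\lambda)I_\lambda(t)\ =\ \Big(\prod_{p=1}^{k-1}p!\Big)\det(e^{t_i\lambda_l})_{i,l}.
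\]
Expanding the determinant over permutations shows that
\[
\sum_i\Delta(t^{(i)})I_\lambda(t^{(i)})\ =\ \Big(\sum_le^{s\lambda_l}\Big)\Delta(t)I_\lambda(t).
\]
This holds for distinct $\lambda_l$, and then for all $\lambda$ by continuity. Take $\lambda$ to be the spectrum of $M$, average using unitary invariance, and divide by $\Delta(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bce}]
By Lemma \ref{lem:laplace}, $\mu_k$ is determined by its moments, so Lemma \ref{lem:fourier} gives the convergence. The same lemma on $\varphi$ gives
\begin{equation}\label{eq:ratio}
\frac{\varphi(t^{(i)})}{\varphi(t)}\ =\ \sqrt{\frac{1-4t_i^2}{1-4(t_i+s)^2}}\ \prod_{l\ne i}\frac{1-(t_i+t_l)^2}{1-(t_i+s+t_l)^2}.
\end{equation}
We claim that for small $s\ne0$ the right side of \eqref{eq:shift} equals
\begin{equation}\label{eq:contour}
\frac{\varphi(t)}{2\pi\mathrm{i}\,s}\oint_{|z|=1/4}\prod_{l=1}^k\left(\frac{z+s-t_l}{z-t_l}\cdot\frac{1-(z+t_l)^2}{1-(z+s+t_l)^2}\right)
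\frac{1-(2z+s)^2}{\sqrt{1-4z^2}\sqrt{1-4(z+s)^2}}\,dz .
\end{equation}
If $|s|,|t_l|<1/8$, the only singularities inside the circle are simple poles at the $t_i$. At $z=t_i$ the factor with $l=i$ has residue $s(1-4t_i^2)/(1-(2t_i+s)^2)$. Its product with the last fraction in \eqref{eq:contour} is $s$ times the square root in \eqref{eq:ratio}. The factors with $l\neq i$ supply the products in \eqref{eq:shift} and \eqref{eq:ratio}. This proves the claim.

Let $t\to0$, using dominated convergence on the left of \eqref{eq:shift}, and divide by $k$. The poles merge into a pole of order $k$ at $0$, and we obtain \eqref{eq:main} for small real $s$.

The right side of \eqref{eq:main} is analytic for $|\operatorname{Re}s|<1/2$, since the coefficient being extracted vanishes at $s=0$. Its Taylor series therefore converges for $|s|<1/2$. This is the moment series of a symmetric measure, so monotone convergence shows that the left side is finite for real $|s|<1/2$. The identity now extends to the strip by analytic continuation.
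\end{proof}

\subsection{The Moments and the Density}

\begin{proof}[Proof of Corollary \ref{cor:genus}]
Put $t=0$ in \eqref{eq:contour} and let $u=1/k$. Replace $s$ by $us$ and then $z$ by $z-us/2$. Since $\psi$ is the logarithmic derivative of $z/(1-z^2)$, for small $s$ we obtain
\[
s\int e^{sx}d\mu_k(x)\ =\ \frac1{2\pi\mathrm i}\oint_{|z|=1/4}\exp\Big(\frac1u\int_{z-us/2}^{z+us/2}\psi\Big)\frac{(1-4z^2)\,dz}{\sqrt{1-(2z+us)^2}\sqrt{1-(2z-us)^2}} .
\]
By Taylor's theorem the exponent is the series in \eqref{eq:genus}. On each side the coefficient of $s^{2m+1}$ is a polynomial in $u$. The two polynomials agree at every $u=1/k$, which proves \eqref{eq:genus}.

The integrand equals
\[
e^{s\psi}\left(1+u^2\Big(\frac{s^3\psi''}{24}+\frac{s^2(1+4z^2)}{(1-4z^2)^2}\Big)+O(u^4)\right).
\]
The coefficient of $u^2$ gives \eqref{eq:genus1}. The constant term gives, for $m\geq1$,
\[
\varepsilon_0(m)\ =\ \frac{1}{2m+1}[y^m]\Big(1+\frac{2y}{1-y}\Big)^{2m+1}\ =\ \sum_{i=1}^m\frac{2^i}{2m+1}\binom{2m+1}i\binom{m-1}{i-1}.
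\]
This agrees term by term with the first expression in \eqref{eq:old}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:density}]
In \eqref{eq:main}, substitute
\[
1-4(z+s)^2=(1-4s^2)\Big(1-\frac{4z(z+2s)}{1-4s^2}\Big),\qquad
1-(z+s)^2=(1-s^2)\Big(1-\frac{z(z+2s)}{1-s^2}\Big),
\]
and use the binomial series. This shows that $\sqrt{1-4s^2}\,\Phi_k(s)$ is a rational function over $\mathbb Q$. Its poles lie at $s=\pm1/2$, with order at most $k-1$, and at $s=\pm1$, with order at most $2k-1$. It is even, and it is $O(|s|)$ at infinity because $|\Phi_k|\le1$ on the imaginary axis. It is therefore bounded at infinity, which gives \eqref{eq:pf}. The formula for $f_k$ follows from uniqueness of Fourier transforms.

A pole of order $k-1$ at $s=1/2$ arises only from the term $\binom{2k-2}{k-1}(2sz)^{k-1}(1-4s^2)^{1-k}$ of the first binomial series, with all other factors evaluated at $z=0$. Hence $a_{k-1}=\frac1k\binom{2k-2}{k-1}(2/3)^{k-1}$. The standard asymptotics of $K$ give
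\[
v_{\nu,a}(x)\ \sim\ \frac{|x|^{\nu-1}e^{-|x|/a}}{(2a)^\nu\Gamma(\nu)}.
\]
The convolutions in $f_k$ are $O(e^{-k|x|/2})$, because $e^{kx/2}v_{1/2,2/k}\in L^1+L^\infty$ and $e^{kx/2}v_{l,1/k}\in L^1\cap L^\infty$. They are thus negligible for $k\ge2$, and they are absent for $k=1$. This proves \eqref{eq:tail}.
\end{proof}

\section{Limiting Distribution of Blips of Checkerboard Ensembles}

We separate the regimes at the level of matrices. A Schur complement removes the largest blip, and a polar decomposition then isolates the intermediary blips. Each blip is left as the spectrum of a matrix of fixed size, to which a central limit theorem applies.

\subsection{Preliminaries}
Let $P$, $Q$, $R$ be the orthogonal projections of $\R^N$ onto the vectors of period $k$, $j$, $d$. They average over subgroups of $\Z/N\Z$, so $PQ=QP=R$. Thus $R$, $P'=P-R$ and $Q'=Q-R$ are mutually orthogonal projections of ranks $d$, $k-d$ and $j-d$. In setting (G) we put $Q=R=0$ and omit every term containing $Q$, $Q'$ or $R$. Let $S=P'+Q'$ and $\Pi=R+S$.

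Write $A_N=\frac NkP+X$ and $B_N=\frac NjQ+Y$, so that $X$ and $Y$ are centered. Put
\[
x=\frac X{\sqrt N},\qquad y=\frac Y{\sqrt N},\qquad h=\{x,y\},\qquad \alpha=\frac{\sqrt N}k,\qquad\beta=\frac{\sqrt N}j,\qquad\theta=2\alpha\beta .
\]
Then
\begin{equation}\label{eq:H}
H\ :=\ \frac{\{A_N,B_N\}}N\ =\ \theta R+T+h,\qquad T\ =\ \alpha\{P,y\}+\beta\{Q,x\}.
\end{equation}
We also set $X^{(2)}=\sqrt N(x^2-\sigma_k^2I)$ and $Y^{(2)}=\sqrt N(y^2-\sigma_j^2I)$. Let $s_1,s_2$ be free standard semicircular elements in a $C^*$-algebra with faithful trace $\tau$. The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:iso}
For each noncommutative polynomial $p$, the random variables $\|x\|$, $\|y\|$ and
\[
\sqrt N\,\big\|\Pi\,p(x,y)\,\Pi-\tau\big(p(\sigma_ks_1,\sigma_js_2)\big)\Pi\big\|
\]
are bounded in $L^q$, uniformly in $N$, for every $q<\infty$.
\end{lemma}

\begin{lemma}\label{lem:clt}
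Identify $\ran P$ with $\R^k$ through the normalized indicators $e_1,\dots,e_k$ of the classes modulo $k$. Then $(PYP,PY^{(2)}P)$ converges in distribution to $(\Gamma,\Gamma')$. In setting \textup{(C)}, $(QXQ,QX^{(2)}Q)$ likewise converges to $(\widehat\Gamma,\widehat\Gamma')$.
\end{lemma}

We also need a perturbation bound. Part (a) is the known quadratic residual bound (see \cite{Mat}).

\begin{lemma}\label{lem:schur}
Let $M=\begin{pmatrix}M_1&C^T\\C&M_2\end{pmatrix}$ be real symmetric, with $M_1$ of size $n_1$.
\begin{enumerate}
\item[(a)] If $g=\lambda_{\min}(M_1)-\lambda_{\max}(M_2)>0$, the ordered eigenvalues of $M$ and of $M_1\oplus M_2$ differ by at most $\|C\|^2/g$.
\item[(b)] Suppose that $\theta>0$ and that $\|M_1-\theta I\|$, $\|M_2\|$ and $\|C\|$ are at most $\delta\le\theta/6$. Then, up to errors of at most $6\delta^3/\theta^2$, the $n_1$ largest eigenvalues of $M$ are those of $M_1+C^TC/\theta$ and the others are those of $M_2-CC^T/\theta$.
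\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $g>0$. Let $\lambda=\lambda_i(M)$ with $i\le n_1$. Interlacing gives $\lambda\ge\lambda_{\min}(M_1)$, so $M_2-\lambda$ is negative definite. The matrix $M-\lambda$ is congruent to
\[
\big(M_1+C^T(\lambda-M_2)^{-1}C-\lambda\big)\oplus(M_2-\lambda).
\]
Sylvester's law of inertia therefore gives $\lambda=\lambda_i\big(M_1+C^T(\lambda-M_2)^{-1}C\big)$.

For (a), use $\|(\lambda-M_2)^{-1}\|\le1/g$ and Weyl's inequality. For (b), Weyl's inequality gives $|\lambda-\theta|\le2\delta$, so $\|(\lambda-M_2)^{-1}-\theta^{-1}I\|\le6\delta/\theta^2$, and we conclude in the same way. For the remaining eigenvalues, exchange the blocks and apply the argument to $-M$ in (a) and to $\theta I-M$ in (b).
\end{proof}

Let $\Lambda$ be $1+\|x\|+\|y\|$ plus the sum of the quantities displayed in Lemma \ref{lem:iso} over all monomials of degree at most $4$. Let $\Omega_N=\{\Lambda\le N^\epsilon\}$. We write $\tO(a_N)$ for a number or matrix whose norm is at most $C_0\Lambda^{C_0}a_N$ on $\Omega_N$ for large $N$, where $C_0$ depends only on $k$ and $j$. We make finitely many such estimates, and we fix $\epsilon>0$ so small that every $\tO(N^{-1/2})$ among them is $o(1)$. By Lemma \ref{lem:iso}, all moments of $\Lambda$ are bounded and $\mathbb P(\Omega_N^c)$ decays faster than any power of $N$.

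\subsection{Separation of the Regimes}
In setting (C), define
\[
\eta\ =\ \frac{\alpha y+\beta x}{\sqrt\theta}\ =\ \sqrt{\frac j{2k}}\,y+\sqrt{\frac k{2j}}\,x,\qquad\xi\ =\ \eta R .
\]
In setting (G), put $\xi=0$. In both settings let
\[
h_*\ =\ h-\xi\xi^T,\qquad W\ =\ (I-\Pi)(\alpha yP'+\beta xQ'),
\]
and let $F$ be the projection onto the orthogonal complement of $\ran\Pi\oplus\ran W$.

\begin{proposition}\label{prop:separate}
Up to errors $\tO(N^{-1/2})$, the groups of eigenvalues of $H$ in Theorem \ref{thm:blips} are the ordered eigenvalues of the following matrices:
\begin{align}
&(\theta+c)R+\tfrac2kRYR+\tfrac2jRXR&&\text{on }\ran R,\label{eq:top}\\
&\pm\tfrac{\sigma_j}k\sqrt N\,P'+\tfrac1kP'\big(Y\pm\tfrac1{2\sigma_j}Y^{(2)}\big)P'&&\text{on }\ran P',\label{eq:midP}\\
&\pm\tfrac{\sigma_k}j\sqrt N\,Q'+\tfrac1jQ'\big(X\pm\tfrac1{2\sigma_k}X^{(2)}\big)Q'&&\text{on }\ran Q',\label{eq:midQ}\\
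&Fh_*F&&\text{on }\ran F.\label{eq:bulk}
\end{align}
\end{proposition}

\begin{proof}
Since $\Pi x\Pi$ and $\Pi y\Pi$ are $\tO(N^{-1/2})$, we have $\Pi\xi=\tO(N^{-1/2})$ and
\begin{equation}\label{eq:Tblocks}
\Pi T\Pi=\tO(1),\qquad(I-\Pi)T\Pi=\sqrt\theta\,(I-\Pi)\xi+W,\qquad(I-\Pi)T(I-\Pi)=0 .
\end{equation}

\emph{Step 1: the largest blip.} In setting (C), split $H$ along $\ran R$ and its complement. By \eqref{eq:H} and \eqref{eq:Tblocks}, the blocks are
\[
M_1=\theta R+R(T+h)R,\qquad C=\sqrt\theta\,\xi+\tO(1),\qquad M_2=W+W^T+STS+(I-R)h(I-R).
\]
Lemma \ref{lem:schur}(b) applies with $\delta=\tO(\sqrt N)$ and $\theta=2N/(kj)$, so its error is $\tO(N^{-1/2})$. We have $RTR=\frac2kRYR+\frac2jRXR$. By the definition of $\Lambda$, we also have $RhR=\tO(N^{-1/2})$ and
\[
C^TC/\theta\ =\ R\eta^2R+\tO(N^{-1/2})\ =\ cR+\tO(N^{-1/2}).
\]
This gives \eqref{eq:top}. Since $CC^T/\theta=\xi\xi^T+\tO(N^{-1/2})$, the other eigenvalues are within $\tO(N^{-1/2})$ of those of
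\[
H'\ =\ W+W^T+STS+(I-R)h_*(I-R)\qquad\text{on }\ran(I-R).
\]
In setting (G), $H=H'$ exactly. If $S=0$ we are done, so assume $S\ne0$.

\emph{Step 2: the polar decomposition of $W$.} Let $D=\frac{\sigma_j}kP'+\frac{\sigma_k}jQ'$, which is positive definite on $\ran S$. Expanding $W^TW$ gives $W^TW/N=D^2+N^{-1/2}J$, where $J=\tO(1)$ and
\[
P'JP'=k^{-2}P'Y^{(2)}P'+\tO(N^{-1/2}),\qquad Q'JQ'=j^{-2}Q'X^{(2)}Q'+\tO(N^{-1/2}).
\]
Taylor expansion of the matrix square root at $D^2$ gives
\[
|W|\ :=\ (W^TW)^{1/2}\ =\ \sqrt ND+Z+\tO(N^{-1/2}),
\]
where $Z=\tO(1)$ solves $DZ+ZD=J$ on $\ran S$. In particular
\begin{equation}\label{eq:Z}
P'ZP'=\frac{P'Y^{(2)}P'}{2k\sigma_j}+\tO(N^{-1/2}),\qquad Q'ZQ'=\frac{Q'X^{(2)}Q'}{2j\sigma_k}+\tO(N^{-1/2}).
\end{equation}
Thus $W=U|W|$, where $U=US$ maps $\ran S$ isometrically into $\ran(I-\Pi)$, and
\begin{equation}\label{eq:U}
U\ =\ \sigma_j^{-1}yP'+\sigma_k^{-1}xQ'+\tO(N^{-1/2}),\qquad I-F\ =\ \Pi+UU^T .
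\end{equation}

\emph{Step 3: the intermediary blips.} The maps $V_\pm=(S\pm U)/\sqrt2$ are isometries on $\ran S$, and
\[
\ran(I-R)=\ran V_+\oplus\ran F\oplus\ran V_-,\qquad(W+W^T)V_\pm=\pm V_\pm|W|,\qquad(W+W^T)F=0 .
\]
In this orthogonal decomposition the off-diagonal blocks of $H'$ are $\tO(1)$. The middle diagonal block is $Fh_*F=\tO(1)$, and the outer ones are
\begin{equation}\label{eq:outer}
\pm|W|+\tfrac12STS+V_\pm^Th_*V_\pm .
\end{equation}
The three spectra are separated by a constant times $\sqrt N$. Two applications of Lemma \ref{lem:schur}(a) remove the off-diagonal blocks at a cost of $\tO(N^{-1/2})$. This gives \eqref{eq:bulk}.

We claim that $V_\pm^Th_*V_\pm=\tO(N^{-1/2})$. By \eqref{eq:U},
\[
\sqrt2\,V_\pm\ =\ (I\pm y/\sigma_j)P'+(I\pm x/\sigma_k)Q'+\tO(N^{-1/2}).
\]
The compression to $\ran\Pi$ of a monomial of degree at most $4$ is scalar up to $\tO(N^{-1/2})$. Since $R$, $P'$, $Q'$ are mutually orthogonal, both $\xi^TV_\pm$ and $P'V_\pm^ThV_\pm Q'$ are $\tO(N^{-1/2})$. Every monomial of $(I\pm y/\sigma_j)h(I\pm y/\sigma_j)$ contains $x$ exactly once, so its scalar is $0$. The same holds with $x$ and $y$ exchanged. This proves the claim.

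Hence \eqref{eq:outer} equals $\pm\sqrt ND\pm Z+\frac12STS+\tO(N^{-1/2})$. If $P'$ and $Q'$ are both nonzero, then $k\ne j$. In that case $k(k-1)\ne j(j-1)$, that is, $\sigma_j/k\ne\sigma_k/j$. So Lemma \ref{lem:schur}(a) also separates the $P'$ and $Q'$ blocks at a cost of $\tO(N^{-1/2})$. Finally, $\frac12P'TP'=\frac1kP'YP'$ and $\frac12Q'TQ'=\frac1jQ'XQ'$. Together with \eqref{eq:Z}, this gives \eqref{eq:midP} and \eqref{eq:midQ}.

Each spectrum in the statement lies within $\tO(1)$ of its center divided by $N$. On $\Omega_N$ the groups therefore occur in the order of their centers once $N$ is large.
\end{proof}

\subsection{Fluctuations of the Blips}

\begin{proof}[Proof of Theorem \ref{thm:blips}]
Under the identification in Lemma \ref{lem:clt}, $\ran R$ is the space of $d$-periodic vectors in $\R^k$, and $\ran P'$ is its complement. The same holds for $\ran R$ and $\ran Q'$ in $\R^j$. Both identifications preserve the normalized indicators of the classes modulo $d$. The two convergences in Lemma \ref{lem:clt} hold jointly, since $X$ and $Y$ are independent. Ordered eigenvalues are continuous functions of a symmetric matrix, so Proposition \ref{prop:separate} gives convergence in distribution.

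On $\Omega_N$, each $(\lambda-\text{center})/N$ is bounded by a fixed polynomial in $\Lambda$. Off $\Omega_N$ it is $O(N\Lambda^2)$ by \eqref{eq:H}, and $\mathbb P(\Omega_N^c)$ decays faster than any power of $N$. These variables are therefore bounded in every $L^q$, and all mixed moments converge.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:coprime}]
If $d=1$, or in setting (G), $\Gamma/\sigma_j$ and $\Gamma'/\sigma_j^2$ are independent GOE matrices. If $d=1$, so are $\widehat\Gamma/\sigma_k$ and $\widehat\Gamma'/\sigma_k^2$. Compressions of a GOE matrix to orthogonal subspaces are independent GOE matrices. This identifies the limits and proves their independence.

If $\lambda=\pm wN^{3/2}+Nu$, then $(\lambda^2-w^2N^3)/N^{5/2}=\pm2wu+u^2/\sqrt N$. Each matrix $\pm2w^2(G_1\pm\frac12G_2)$ has the law of $\sqrt5\,w^2G_1$, so \eqref{eq:blipmoments} follows from the convergence of moments.
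\end{proof}

\subsection{The Edges of the Bulk}
Let $\mathfrak h=\{s_1,s_2\}$. We use two known results.
\begin{enumerate}
\item[(i)] The law of $\mathfrak h$ has support $[-t_0,t_0]$ \cite{NS}; see also \cite[Corollary 1.10]{anti}.
\item[(ii)] Let $H_1,H_2$ be independent real symmetric $N\times N$ matrices with independent centered entries on and above the diagonal. Suppose that $\|\E H_i^2-I\|\to0$ and that each moment of the entries of $\sqrt NH_i$ is uniformly bounded. Then for every noncommutative polynomial $p$, in probability,
\[
\tfrac1N\Tr p(H_1,H_2)\to\tau(p(s_1,s_2)),\qquad\|p(H_1,H_2)\|\to\|p(s_1,s_2)\|.
\]
This is a special case of the strong asymptotic freeness theorem of Brailovskaya and van Handel \cite[Theorem 3.25]{BvH}.
\end{enumerate}
Fact (ii) applies to $x/\sigma_k$ and $y/\sigma_j$. With $\sigma=\sigma_k\sigma_j$, it shows that $\|h\|\to\sigma t_0$ and that the empirical spectral measure of $h$ tends to the law of $\sigma\mathfrak h$.

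The derivative $\psi'(z)$ has the sign of $z^4+4z^2-1$. So $\psi$ decreases from $\infty$ to $\psi(\gamma_0)=t_0$ on $(0,\gamma_0]$, where $\gamma_0=\sqrt{\sqrt5-2}$.

\begin{lemma}\label{lem:sd}
Let $t>t_0$, $g=(t+\mathfrak h)^{-1}$ and $\gamma=\tau(g)$. Then $\gamma\in(0,\gamma_0)$, $\psi(\gamma)=t$, and
\[
\tau(s_1gs_1)=\tau(s_2gs_2)=\frac\gamma{1-\gamma^2},\qquad
\tau(s_1gs_2)=\tau(s_2gs_1)=-\frac{\gamma^2}{1-\gamma^2},\qquad\tau(gs_i)=0 .
\]
\end{lemma}

\begin{proof}
Changing the signs of both $s_i$ shows that $\tau(gs_i)=0$. Exchanging them shows that the first two traces have a common value $a$, and the next two a common value $b$.

We use the Schwinger--Dyson equation $\tau(s_1f)=(\tau\otimes\tau)(\partial_1f)$, where $\partial_1$ is the free difference quotient \cite{MS}. Here $\partial_1g=-(g\otimes s_2g+gs_2\otimes g)$. Taking $f=gs_1$ and $f=gs_2$ gives
\[
a\ =\ \gamma-\gamma b,\qquad b\ =\ -\gamma a .
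\]
These identities follow from the Neumann series for large $t$, and extend to $t>t_0$ by analyticity. As $\gamma>0$, they give the stated values. The identity $t\gamma+2b=\tau((t+\mathfrak h)g)=1$ then reads $\psi(\gamma)=t$. Finally, $\gamma$ is continuous in $t$, tends to $0$ at infinity, and never equals $\gamma_0$. Hence $\gamma<\gamma_0$.
\end{proof}

The following argument uses the standard resolvent criterion for finite rank perturbations (compare \cite{BN}).

\begin{proof}[Proof of Theorem \ref{thm:edge}]
By Proposition \ref{prop:separate}, it suffices to study the compression of $h_*=h-\xi\xi^T$ to $\ran F$. Since $\xi\xi^T$ is positive semidefinite of rank at most $d$, the largest eigenvalue of this compression is at most $\|h\|$, and its $(d+1)$\textsuperscript{st} smallest is at least $-\|h\|$. The matrix $Fh_*F-h$ has bounded rank, so the limiting spectral distribution has support $[-\sigma t_0,\sigma t_0]$. These two eigenvalues therefore tend to $\pm\sigma t_0$. This settles setting (G). It remains to locate the $d$ smallest eigenvalues in setting (C).

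Fix $t>t_0$. With probability tending to $1$, $g_t=(h+\sigma t)^{-1}$ exists and is positive definite, and its Neumann series converges at a fixed geometric rate. Truncating the series and applying Lemma \ref{lem:iso}, we see that the compression to $\ran\Pi$ of any polynomial in $x,y,g_t$ converges in probability to the corresponding scalar. Here $\eta$ corresponds to $\sqrt{\sigma/2}\,(\rho^{-1/2}s_1+\rho^{1/2}s_2)$, where $\rho=j\sigma_j/(k\sigma_k)$ satisfies $\rho+\rho^{-1}=2\kappa$. By Lemma \ref{lem:sd},
\begin{equation}\label{eq:m}
\|\xi^Tg_t\xi-m(t)R\|\ \to\ 0,\qquad m(t)\ =\ \frac{\kappa\gamma-\gamma^2}{1-\gamma^2}\ =\ 1+\frac{\kappa\gamma-1}{1-\gamma^2}.
\end{equation}
If $\kappa\gamma<1$, then with probability tending to $1$ we have $\|g_t^{1/2}\xi\|<1$, and so $h_*+\sigma t$ is positive definite.

Suppose that $\kappa^2\le2+\sqrt5=\gamma_0^{-2}$. Then $\kappa\gamma<1$ for every $t>t_0$, which proves (1).

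Suppose instead that $\kappa^2>2+\sqrt5$. Put
\[
t_*\ =\ \psi(1/\kappa)\ =\ \kappa\,\frac{\kappa^2+1}{\kappa^2-1}\ >\ t_0.
\]
For $t>t_*$ we have $\kappa\gamma<1$, so every eigenvalue is at least $-\sigma t_*-o(1)$.

For the reverse bound, consider $V=g_{t_*}\xi$ on $\ran R$. The matrix $V^TV$ tends to a scalar, which is positive because $\tau$ is faithful. Since $m(t_*)=1$, \eqref{eq:m} gives
\[
(h_*+\sigma t_*)V\ =\ \xi\,(R-\xi^Tg_{t_*}\xi)\ \to\ 0 .
\]
Also $\Pi V\to0$, because $\tau(gs_i)=0$. Likewise $U^TV\to0$, by \eqref{eq:U} and $P'R=Q'R=0$. Hence $(I-F)V\to0$. With probability tending to $1$, $\ran(FV)$ is thus a $d$-dimensional subspace of $\ran F$ on which the Rayleigh quotient of $h_*$ is uniformly $-\sigma t_*+o(1)$. By the min-max principle, the $d$ smallest eigenvalues are at most $-\sigma t_*+o(1)$. Since $\sigma\kappa=c$, this proves (2).
\end{proof}

\appendix
\section{Compressions to Periodic Vectors}\label{app}

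\begin{proof}[Proof of Lemma \ref{lem:iso}]
For a matrix with independent centered entries $z_{pq}$, Lata{\l}a's theorem \cite{Lat} bounds the expected norm by a constant times
\[
\max_p\Big(\sum_q\E z_{pq}^2\Big)^{1/2}+\max_q\Big(\sum_p\E z_{pq}^2\Big)^{1/2}+\Big(\sum_{p,q}\E z_{pq}^4\Big)^{1/4}.
\]
Applied to the two triangular parts of $x$, it gives $\E\|x\|=O(1)$. The Hoffmann-J{\o}rgensen inequality \cite[Chapter 6]{LT} bounds $\E\|x\|^q$ by $C_q\big((\E\|x\|)^q+\E\max_{i,l}|x_{il}|^q\big)$, which is $O(1)$. The same applies to $y$.

Since $\Pi$ has bounded rank, it remains to estimate $\langle u,p(x,y)v\rangle$ for a monomial $p$ of degree $\ell\geq1$ and deterministic unit vectors $u,v\in\ran\Pi$. These vectors are $L$-periodic, so their coordinates are $O(N^{-1/2})$. Expand the inner product as a sum over walks $i_0,\dots,i_\ell$. Each term is a product of $\ell$ entries of $X$ and $Y$, with a coefficient $O(N^{-\ell/2-1})$.

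A walk contributes to the mean only if each of its random variables occurs at least twice, so it has at most $\ell/2+1$ vertices. Walks with fewer vertices contribute $O(N^{-1/2})$ in total. A contributing walk with exactly $\ell/2+1$ vertices traverses each edge of a tree twice, with the same letter both times. It is closed, and its shape corresponds to a non-crossing pairing of like letters.

Every row of variances of $X$ sums to $N\sigma_k^2$, and every row for $Y$ sums to $N\sigma_j^2+O(1)$. Summing from the leaves to the root, each pairing contributes $\langle u,v\rangle$ times a factor $\sigma_k^2$ for each pair of $x$'s and $\sigma_j^2$ for each pair of $y$'s, up to $O(1/N)$. The mean is therefore $\tau(p(\sigma_ks_1,\sigma_js_2))\langle u,v\rangle+O(N^{-1/2})$.

For even $q$, the $q$\textsuperscript{th} centered moment is a sum over $q$-tuples of walks. A term vanishes unless every variable occurs at least twice and every walk shares a variable with another walk. The union of the walks then has at most $q\ell/2$ edges and $q/2$ components, and hence at most $q(\ell+1)/2$ vertices. The centered moment is thus $O(N^{q(\ell+1)/2-q(\ell/2+1)})=O(N^{-q/2})$.
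\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
By symmetry it suffices to treat $Y$. Suppose first that its entries are Gaussian. Group the coordinates by their classes modulo $L$. Each off-diagonal block of $Y$ is zero or has i.i.d.\ Gaussian entries, and each diagonal block is zero or a GOE matrix. The law of $Y$ is therefore invariant under separate rotations of the classes.

Rotate the normalized indicator of the class $a\in\{1,\dots,L\}$ to the $a$\textsuperscript{th} coordinate vector. We may then assume that $e_r$ equals $\sqrt{k/L}$ at the coordinates $a\le L$ with $a\equiv r\pmod k$, and vanishes elsewhere. By the Chinese remainder theorem, the proportion of these $a$ with $a\not\equiv m\pmod j$ is
\[
p_{mr}\ =\ 1-\frac dj\chi_{mr}.
\]
In setting (G) we take $p_{mr}=1$. Now $PYP$ depends only on the upper left $L\times L$ corner of $Y$, and has exactly the law of $\Gamma$.

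For $m>L$ and $1\le r\le k$, the variables $\zeta_{mr}=(Ye_r)_m$ are independent centered Gaussians of variance $p_{mr}$, and they are independent of the corner. We have $\langle e_r,Y^2e_s\rangle=\sum_m\zeta_{mr}\zeta_{ms}$, and the terms with $m\le L$ are negligible after division by $\sqrt N$. For $m>L$, the products $\zeta_{mr}\zeta_{ms}$ with $r\le s$ are uncorrelated, with means $\delta_{rs}p_{mr}$ and variances $(1+\delta_{rs})p_{mr}p_{ms}$. Averaging over a period,
\[
\frac1L\sum_{m=1}^Lp_{mr}\ =\ \sigma_j^2,\qquad\frac1L\sum_{m=1}^Lp_{mr}p_{ms}\ =\ 1-\frac2j+\frac d{j^2}\chi_{rs}.
\]
The multivariate central limit theorem, applied to consecutive periods, proves the Gaussian case.

For general entries we are in setting (C), where $Y$ has zero diagonal. We use Lindeberg's replacement method. In the original coordinates, with congruences modulo $k$,
\[
\langle e_r,Y^{(2)}e_s\rangle\ =\ \frac k{N^{3/2}}\sum_m\sum_{\substack{i\equiv r,\ l\equiv s\\ i\ne l}}Y_{mi}Y_{ml}
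+\delta_{rs}\frac k{N^{3/2}}\sum_m\sum_{i\equiv r}\big(Y_{mi}^2-\E Y_{mi}^2\big).
\]
The second term has variance $O(1/N)$ and may be dropped, for Gaussian and general entries alike.

The first terms, together with the entries of $PYP$, form a vector that is affine in each independent entry $Y_{ab}$. In each coordinate, the coefficient of $Y_{ab}$ is either a constant $O(1/N)$ or $N^{-3/2}$ times a sum of $O(N)$ other independent entries with bounded coefficients. Its $L^3$ norm is therefore $O(1/N)$.

Replace the entries by standard Gaussians one at a time. The first two moments match, so by Taylor's theorem each replacement changes the characteristic function of the vector at a fixed point by $O(N^{-3})$. There are $O(N^2)$ replacements, so the limit is the same as in the Gaussian case.
\end{proof}

\end{document}
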